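# Minimax Rates for Borrowing Information across Small Populations in a Semiparametric Functional Generalized Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ populations with $n$ observations each. Every population has its own slope function, and the unspecified baseline distributions are linked by a density ratio model. We determine, up to subpolynomial factors, how accurately the shared quantities can be estimated. The minimax rate for a common scalar effect is $(mn)^{-1/2}+(mn^2)^{-2s/(4s+1)}$, where $s$ is the combined smoothness of the predictor and the slopes. The baseline is estimated at the same rate, which is optimal unless the density ratio basis spans $y^2$. For bounded responses and independent predictor scores, the average slope function is estimated as accurately as in one population of size $mn$ with a known baseline. These results allow $n$ to stay bounded, so that no individual slope can be estimated consistently. With a linear density ratio, two observations per population suffice and one does not. The method uses the hat matrix of the pooled curves to imitate repeated responses at identical curves.

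## 1 Introduction

Agricultural records often cover many seasons but few sites per season, and the response of a crop to temperature changes between seasons. Motivated by Kansas soybean yields, with 20–40 counties in a typical year, Hu, Hu and Cao (2026) proposed the model
$$
P_k(dy\mid z,x)\ \propto\ \exp\{(\alpha_k+z^\top\gamma_k+\langle x,\beta_k\rangle)y+\theta_k^\top q(y)\}\,G(dy) \tag{1}
$$
for population $k$. Here $x$ is a curve and $G$ is unspecified. We write the linear part of the density ratio as $\alpha_k y$, and $q=(q_1,\dots,q_r)^\top$ collects its $r\ge0$ nonlinear terms. Model (1) combines the proportional likelihood ratio model (Luo and Tsai, 2012) with the density ratio model (Anderson, 1979).

Hu, Hu and Cao prove that penalized empirical likelihood is consistent for a fixed number of large populations. Pooling matters most in the opposite situation, where populations are numerous and each is too small to be fitted alone. This is a Neyman and Scott (1948) problem in which every incidental parameter is a function.

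The usual remedies fail. Conditioning (Andersen, 1970) leaves no information, because the sufficient statistic $\sum_iY_iX_i$ determines all the responses when the curves are linearly independent. Matching observations with similar covariates (Honoré and Kyriazidou, 2000) is very slow: among $m$ pairs of Wiener curves, the closest is still at distance of order $(\log m)^{-1/2}$.

We show that information can nevertheless be borrowed at a polynomial rate. With $N=mn$, that rate is
$$
\delta_{m,n}=N^{-1/2}+(mn^2)^{-2s/(4s+1)}. \tag{2}
$$

### 1.1 Interpretation of the rate

In a Gaussian model, a coefficient in (1) is a regression slope divided by the noise variance. High-frequency components of the $\beta_k$ look like additional noise. The second term of (2) is the smallest variance of this kind that the pooled data can distinguish from true noise. Pooling therefore gives essentially the parametric rate up to $m=n^{4s-1}$ populations. Beyond that point further populations still help, but more slowly.

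Earlier theory does not cover this regime. Dou, Pollard and Zhou (2012) obtain minimax rates for one functional regression with a known exponential family. Zhang and Chen (2023) study the efficiency of density ratio models without covariates, and they raise the question of a growing number of populations. Kong and Valiant (2018) and Chen, Liu and Mukherjee (2024) use pairs of observations to estimate signal strength in one high-dimensional regression with a known link. Kong et al. (2020) pool small linear regressions whose slopes take finitely many values.

Our construction draws on several known ideas. Projection kernels stand in for point masses in the higher-order estimators of Robins et al. (2008), and Liu et al. (2017) estimate the required Gram matrix under conditions on the basis. Hat matrices with deleted diagonals appear in Angrist, Imbens and Krueger (1999). We also use the sparse tensor products of Smolyak (1963), and polynomial approximation in infinitely many variables in the spirit of Bachmayr et al. (2017).

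We make three contributions. First, we estimate the law of replicated responses from unreplicated curves, without knowing the predictor law or restricting leverages. Second, we derive estimators of the baseline and of a common effect, together with lower bounds. Third, we estimate the average slope function at the single-population rate. The first two contributions also cover nonmonotone links, an extension that Hu, Hu and Cao suggest.

## 2 Estimation

### 2.1 Model and identifiable parameters

The populations are independent, and each supplies $n\ge2r+2$ i.i.d. observations. We represent the predictors $X$ by known linear functionals $\xi=(\xi_1,\xi_2,\dots)$, called scores, so that a linear index has the form $\langle b,\xi\rangle=\sum_jb_j\xi_j$. Scalar covariates with population-specific coefficients are included among the scores.

We allow a fixed number of indices $T_k=(\langle b_{k1},\xi\rangle,\dots,\langle b_{kp},\xi\rangle)$, an unknown link $h_k$, and a covariate $Z\in[0,1]$ with a common effect $\gamma$:
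$$
P_k(dy\mid X,Z)=f_k(y\mid \gamma Z+\eta_k)\,G(dy),\qquad \eta_k=h_k(T_k), \tag{3}
$$
where $f_k(y\mid u)=\exp\{uy+\theta_k^\top q(y)-\Lambda_k(u)\}$. Model (1) is the case $p=1$, $h_k(t)=\alpha_k+t$ and $\gamma=0$, with $Z$ an artificial coin toss.

The baseline is identified only up to an exponential tilt by $\bar q=(y,q^\top)^\top$. Fix a compact interval $I$. Let $G^\circ$ be the probability measure proportional to $e^{t^\top\bar q}1_I\,G$ under which $\bar q$ has the same mean as under the uniform law on $I$. We call $G^\circ$ the *standardized tilt* of $G$.

### 2.2 Basis functions of the curve

Let $B_l=\{j:2^l\le j<2^{l+1}\}$. For $d=16,32,\dots$, let $d_0$ be the largest power of two not exceeding $\log d/(\log\log d)^2$, and put $A_d=\lfloor\log d/\sqrt{\log\log d}\rfloor$. Let $\mathcal E_d$ consist of the functions
$$
1\{\max_{j<d_0}|\xi_j|\le\log d\}\;Q(\xi_1,\dots,\xi_{d_0-1})\;\xi_{j_1}\cdots\xi_{j_a}.
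$$
Here $Q$ is a monomial of degree at most $(\log d)^3$, $0\le a\le A_d$, and the indices $j_i\in B_{l_i}$ satisfy $j_i\ge d_0$ and $2^{l_1+\dots+l_a}\le a!\,d$. Listing $\mathcal E_{16},\mathcal E_{32},\dots$ in order gives a sequence $e_1,e_2,\dots$.

### 2.3 Synthetic replicates

Put $O=(Y,Z)$ and $\kappa=r+1$. Imagine drawing $\kappa$ independent curves from population $k$ and observing two conditionally independent copies $O_t,O_t'$ at the $t$th curve. Let $R_k(F)$ be the mean of a function $F$ of these $\kappa$ pairs, and let $R=m^{-1}\sum_kR_k$. We estimate $R$ although no such replicates are observed.

Split each sample into $\kappa$ groups of size $n'=\lfloor n/\kappa\rfloor\ge2$. Pool $t$ is the union of the $t$th groups and has size $M=mn'$. In that pool, let $\Pi_{tl}$ be the hat matrix of the regressors $\{e_j:j<2^l\}$, and put $H_{tl}=\Pi_{t,l+1}-\Pi_{tl}$. For $F=\prod_t\varphi_t(O_t)\chi_t(O'_t)$, define
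$$
U_{ktl}=\frac{M-1}{n'(n'-1)}\sum_{i\ne i'\in\text{group}(k,t)}(H_{tl})_{ii'}\,\varphi_t(O_i)\chi_t(O_{i'}),
$$
$$
\hat R_k(F)=\sum_{l_1+\dots+l_\kappa\le J}\ \prod_tU_{ktl_t},\qquad \hat R=\frac1m\sum_k\hat R_k. \tag{4}
$$
Thus the hat matrix is computed from all populations, but only its within-population entries are used. The definition extends linearly to sums of products and applies equally with fewer pools. Unless stated otherwise, we take
$$
2^J\asymp\min\{(mn^2)^{1/(4s+1)},\,N^{1/(4s)}\}. \tag{5}
$$

### 2.4 Estimators of the effect and the baseline

Let $\hat P$ be the empirical law of all responses and $\bar P=E\hat P$. Write $\mathbf y=(y_t,y'_t)_{t\le\kappa}$ and $\Delta_t=Z_t-Z'_t$. For $w\in\{1,\Delta_t,\Delta_t\Delta_u\}$, define $\lambda_w$ on $I^{2\kappa}$ by
$$
R(wF)=\int F\lambda_w\,d\bar P^{\otimes2\kappa}
$$
for all bounded $F(\mathbf y)$ supported on $I^{2\kappa}$.

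Let $\mathcal P$ be the space of polynomials of degree at most $K=\lceil(\log N)^2\rceil$ in each variable, set to zero outside $I^{2\kappa}$. Define $\hat\lambda_w\in\mathcal P$ by the linear equations
$$
\int F\hat\lambda_w\,d\hat P^{\otimes2\kappa}=\hat R(wF),\qquad F\in\mathcal P. \tag{6}
$$

For a function $\varphi$, let $[\varphi]$ be the vector with entries $\varphi(y_t)-\varphi(y'_t)$. Define the cofactor vector $v(\mathbf y)$ and a differential operator by
$$
v^\top x=\det\big(x,[q_1'],\dots,[q_r']\big),\qquad 
\mathcal V=\sum_tv_t\Big(\frac{\partial}{\partial y_t}-\frac{\partial}{\partial y'_t}\Big).
$$
Put $\mu_t=\lambda_{\Delta_t}/\lambda_1$, $\Sigma_{tu}=\lambda_{\Delta_t\Delta_u}/\lambda_1-\mu_t\mu_u$ and $a=\log(dG/d\bar P)$. We will prove that
$$
\mathcal V\mu=\gamma\,\Sigma v,\qquad \mathcal V\log\lambda_1=\gamma\,v^\top\mu+v^\top[a']. \tag{7}
$$

The cofactor $v_1$ does not depend on the first pair. Fix $\mathbf y^\circ\in I^{2\kappa}$ with $v_1(\mathbf y^\circ)\ne0$, and let $\mathbf y(y)$ be $\mathbf y^\circ$ with $y_1$ replaced by $y$. Substituting $\hat\lambda_w$ in (7), set
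$$
\hat\gamma=\frac{v^\top\mathcal V\hat\mu}{v^\top\hat\Sigma v}(\mathbf y^\circ),\qquad
\hat\psi(y)=\frac{(\mathcal V\log\hat\lambda_1-\hat\gamma\,v^\top\hat\mu)(\mathbf y(y))}{v_1(\mathbf y^\circ)}.
$$
Finally, $\hat G$ is the standardized tilt of $\exp\{\int_{\min I}^y\hat\psi\}\,\hat P(dy)$. An estimator takes an arbitrary value when one of its steps is undefined.

### 2.5 Estimator of the average slope

Suppose that $G$ is supported on $I$. On $r$ pairs, define
$$
S=\Big(y_1+y_1',\dots,y_r+y_r',\ \sum_{t\le r}\{q(y_t)+q(y'_t)\}^\top\Big)^\top\in\mathbb R^{2r}.
$$
Let $\tau$ be the polynomial in $y$ of degree at most $K$, and $\Theta_u$ the polynomial in $S$ of degree at most $A_N$, such that
$$
\int\tau F\,dG^\circ=\int F'\,dG^\circ,\qquad 
\int\Theta_uF(S)\,d(G^\circ)^{\otimes2r}=\int(\partial_{r+u}F)(S)\,d(G^\circ)^{\otimes 2r} \tag{8}
$$
for all polynomials $F$ of the respective degrees and all $u\le r$. These are polynomial versions of the integration-by-parts identity for exponential families (Hudson, 1978). Define $\hat\tau$ and $\hat\Theta_u$ by using $\hat G$ in (8).

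Choose $2^{J_*}\asymp N^{1/(2s+1)}$. Let $\hat\omega_{kul}$ be the average of $\xi_{B_l}q_u'(Y)$ over the last group of population $k$. For $l\le J_*$, put
$$
\hat b_{B_l}=\frac1N\sum_{k,i}\xi_{ki,B_l}\hat\tau(Y_{ki})-\frac1m\sum_{k}\sum_{u\le r}\hat\omega_{kul}\hat R_k(\hat\Theta_u), \tag{9}
$$
where $\hat R_k$ uses the first $r$ pools and $J=J_*-l$. All later coordinates of $\hat b$ are zero.

## 3 Theoretical Results

Fix $p$, $I$, $q$, $s>1/2$ and $L\ge1$. We assume that $q$ is real analytic near $I$ and that $1,y,q_1,\dots,q_r$ are linearly independent on $I$. Let $\mathcal M$ be the set of models (3) satisfying the following conditions for all $k$.

* **(C1)** The scores have the same unknown law in every population, and $\|\langle b,\xi\rangle\|_{L^a}\le L\sqrt a\,\|b\|$ for all $a\ge1$ and $b\in\ell^2$.
* **(C2)** Each index vector satisfies $\sum_jj^{2s}b_{kuj}^2\le L^2$.
* **(C3)** On the strip $\{t\in\mathbb C^p:|\mathrm{Im}\,t|_\infty<1/L\}$, the link $h_k$ is holomorphic with $|h_k(0)|\le L$ and $|\nabla h_k|\le L$. Given $X$, the variable $Z$ has a density $\pi_k(z\mid T_k)$ with respect to a probability measure $\nu_k$, and $\pi_k(z\mid\cdot)$ is holomorphic and bounded by $L$ on that strip. Also $E_k\mathrm{Var}_k(Z\mid X)\ge1/L$.
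* **(C4)** $|\gamma|$, $|\theta_k|$, $|\Lambda_k(0)|$ and $|\Lambda_k'(0)|$ are at most $L$. The function $\Lambda_k$ is finite on $\mathbb R$ and $\Lambda_k''\le L$.
* **(C5)** $G$ is a probability measure with $G(dy)\ge L^{-1}dy$ on $I$.

The scores may be dependent, and $G$ need not be smooth or even have a density. Condition (C3) allows $Z$ to be independent of $X$ or to follow a functional logistic regression. Condition (C4) covers normal, truncated normal and bounded responses. Below, $\|\cdot\|_\infty$ applied to measures is the Kolmogorov distance.

**Theorem 1 (Upper bound).** For every $\epsilon>0$, as $N\to\infty$ with any $m\ge1$ and $n\ge2r+2$,
$$
\sup_{\mathcal M}P\big\{|\hat\gamma-\gamma|+\|\hat G-G^\circ\|_\infty>N^\epsilon\delta_{m,n}\big\}\to0 .
$$

**Theorem 2 (Lower bound).** If $L$ is large enough, there is $c>0$ such that, for all $m$ and $n$,
$$
\inf_{\tilde\gamma}\sup_{\mathcal M}P\{|\tilde\gamma-\gamma|\ge c\,\delta_{m,n}\}\ge\tfrac14 .
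$$
If $y^2\notin\mathrm{span}(1,y,q_1,\dots,q_r)$ on $I$, the same bound holds for $\|\tilde G-G^\circ\|_\infty$. Both statements remain true when the links are linear, the scores are known to be independent standard normal, and $Z$ is independent of $X$.

**Theorem 3 (Average slope).** Let $\mathcal M_0$ consist of the members of $\mathcal M$ of the form (1) in which $G$ is supported on $I$ and the scores are independent with mean zero and variance one. Put $\bar b=m^{-1}\sum_kb_k$. For every $\epsilon>0$, as $N\to\infty$ with $n\ge2r+2$,
$$
\sup_{\mathcal M_0}P\big\{\|\hat b-\bar b\|>N^{-s/(2s+1)+\epsilon}\big\}\to0 .
$$
The exponent $s/(2s+1)$ cannot be improved, even if $G$ is known and all populations are identical.

The norm in Theorem 3 is the usual prediction norm for a slope function. Both upper bounds rest on the following result.

**Proposition 1 (Synthetic replicates).** Assume (C1)–(C4). Let $F$ be a product of functions bounded by one, let $D=2^J\le N$, and let $\omega_k$ be fixed Euclidean vectors of norm at most one. Uniformly in these quantities and in the model,
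$$
E\Big\|\frac1m\sum_k\omega_k\{\hat R_k(F)-R_k(F)\}\Big\|\le N^{o(1)}\Big\{\frac1{\sqrt N}+D^{-2s}+\sqrt{\frac D{mn^2}}+\frac DN\Big\},
$$
and $E\hat R_k(F)^2\le N^{o(1)}D$.

Hu, Hu and Cao simulate Wiener predictors, and their theory bounds the $L^2$ norms of $\beta_k$ and $\beta_k''$. In that setting the rate is explicit.

**Corollary 1.** Let $X$ be a standard Wiener process on $[0,1]$ and $\eta_k=\alpha_k+\langle X,\beta_k\rangle$. Replace (C1) and (C2) by $\|\beta_k\|_{L^2}+\|\beta_k''\|_{L^2}\le L$. Then Theorems 1 and 2 hold with
$$
\delta_{m,n}=(mn)^{-1/2}+(mn^2)^{-6/13}.
$$

For their simulation basis $(y,y^2)$, four observations per population suffice. Their soybean basis $(y,y^2,y^3,\log y)$ calls for eight.

**Remark.** For $r=0$ the requirement $n\ge2$ is necessary. With $n=1$ and zero slopes, the baseline $N(0,1)$ with independent random intercepts $\pm1$ produces the same data as the baseline $\frac12N(-1,1)+\frac12N(1,1)$ with zero intercepts. Their standardized tilts differ, so no estimator is uniformly consistent. The same example applies to any fixed $n$ if the design is nonrandom and the $i$th score vector is the $i$th unit vector. Random sampling of the curves is therefore essential.

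All proofs are in the Supplementary Material below.

## 4 Conclusion and Discussion

Populations that are too small to be analyzed separately still determine their shared baseline, a common effect and, for bounded responses, their average slope function. For the average slope, heterogeneity and an unknown baseline do not change the minimax exponent. For the common effect, the exponent changes once $m$ exceeds $n^{4s-1}$.

Some questions remain. Our upper and lower bounds differ by a factor $N^{o(1)}$, and the tuning uses $s$. When the basis spans $y^2$, the rate for $\gamma$ is optimal, but we do not know whether the rate for $G^\circ$ is. The requirement $n\ge2r+2$ is shown to be minimal only for $r=0$. Finally, the argument needs a common predictor law, which may be unrealistic for weather in different years.

## Supplementary Material

The constants $c,C>0$ depend only on $p,I,q,s,L$ and on any auxiliary exponents displayed. We write $V\lessapprox W$ if $P(V>N^\epsilon W)\to0$ uniformly over the model, for every $\epsilon>0$.

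We use two classical facts. First, suppose that a function is holomorphic and bounded by $B$ within distance $\varrho\le1$ of a fixed cube in $\mathbb R^p$. Its Chebyshev series, truncated at degree $K$ in each variable, has uniform error at most $CB\varrho^{-p}e^{-c\varrho K}$ (Bernstein's theorem). For fixed $\varrho$, the error in $C^1$ is also exponentially small. Second, orthonormal tensor Legendre polynomials of degree at most $K$ have $C^1$ norms at most $CK^C$.

### S.1 Approximation of index functions

**Lemma 1.** Assume (C1) and (C2). Let $g$ be real on $\mathbb R^p$, and holomorphic and bounded by a fixed constant on a strip of fixed width. For every $s'<s$ and $j\ge0$, the $L^2$ distance from $g(T_k)$ to $\mathrm{span}(e_1,\dots,e_j)$ is at most $C(1+j)^{-s'}$.

*Proof.* It suffices to show that $|\mathcal E_d|\le d^{1+o(1)}$ and that the span of $\mathcal E_d$ approximates $g(T_k)$ within $d^{-s+o(1)}$.

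Write $A=A_d$. Since $A/d_0\asymp(\log\log d)^{3/2}$, we have $(CA/d_0)^A=d^{o(1)}$ for each fixed $C$. Consider ordered sequences $\mathbf l=(l_1,\dots,l_a)$ with $a\le A$ and $2^{l_i}\ge d_0$, and put $x(\mathbf l)=2^{l_1+\dots+l_a}/a!$. For each fixed $\epsilon>0$,
$$
\sum_{\mathbf l}x(\mathbf l)^{-\epsilon}\le\sum_{a\le A}\{C_\epsilon(A/d_0)^\epsilon\}^a=d^{o(1)}.
$$
As $\epsilon$ is arbitrary, this gives
$$
\#\{\mathbf l:x(\mathbf l)\le d\}=d^{o(1)},\qquad\sum_{x(\mathbf l)>d}x(\mathbf l)^{-s}\le d^{-s+o(1)}. \tag{10}
$$

*Dimension.* The number of monomials having $a_l$ factors from block $B_l$, with $\sum_la_l=a$, is at most
$$
\prod_l\frac{(2^l+A)^{a_l}}{a_l!}\le(1+A/d_0)^A\,x(\mathbf l)\,\frac{a!}{\prod_la_l!}.
$$
The last factor counts the orderings $\mathbf l$ of these blocks. By (10), there are at most $d^{1+o(1)}$ admissible products $\xi_{j_1}\cdots\xi_{j_a}$. The number of monomials $Q$ is at most $\{1+(\log d)^3\}^{d_0}=d^{o(1)}$.

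*Error.* Write $T_k=T_0+\zeta$, where $T_0$ uses the scores with $j<d_0$, and split $\zeta=\sum_l\zeta_l$ by blocks. By (C1) and (C2),
$$
\|\zeta\|_{L^a}\le C\sqrt a\,d_0^{-s},\qquad\|\zeta_l\|_{L^a}\le C\sqrt a\,2^{-ls}.
$$
Cauchy's inequality bounds derivatives of $g$ of order $a$ by $C^{a+1}a!$ on a strip of half the width. Expand $g$ around $T_0$ to order $A$. The remainder has $L^2$ norm at most $(C\sqrt A\,d_0^{-s})^{A+1}$. Because $s>1/2$, this is at most $(\log d)^{-cA}$ for large $d$, which is smaller than every power of $1/d$.

The Taylor polynomial is the sum over $\mathbf l$ of the terms $g^{(a)}(T_0)[\zeta_{l_1},\dots,\zeta_{l_a}]/a!$. By Hölder's inequality, such a term has $L^2$ norm at most
$$
C^{a+1}(a!)^{1/2}\,2^{-s(l_1+\dots+l_a)}\le C^{A+1}x(\mathbf l)^{-s}.
$$
By (10), discarding the terms with $x(\mathbf l)>d$ costs $d^{-s+o(1)}$.

Let $\Omega=\{\max_{j<d_0}|\xi_j|\le\log d\}$. Then $P(\Omega^c)\le Ce^{-c(\log d)^2}$. On $\Omega$ we have $|T_0|\le C\log d$, since (C2) bounds the $\ell^1$ norms of the index vectors. Apply Bernstein's theorem after rescaling, with $\varrho\asymp1/\log d$. On $\Omega$, each coefficient of $g^{(a)}(T_0)/a!$ is within $Ce^{-c(\log d)^2}$ of a polynomial in $T_0$ of total degree at most $(\log d)^3$.

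Replace each coefficient by that polynomial times $1_\Omega$. The retained terms now lie in the span of $\mathcal E_d$. There are $d^{o(1)}$ of them, each has at most $p^A$ coefficients, and $\|\prod_i|\zeta_{l_i}|\|_{L^4}\le1$ for large $d$. By the Cauchy–Schwarz inequality, the replacement costs less than every power of $1/d$. ∎

### S.2 Proof of Proposition 1

*Step 1: conditional means.* Let $|\varphi|\le1$ and put $M_\varphi(u,z)=\int\varphi(y,z)e^{uy+\theta_k^\top q(y)}G(dy)$. For real $u$ and $x$, (C4) gives
$$
|M_\varphi(u+ix,z)|\le M_1(u),\qquad |M_1(u+ix)|\ge(1-Lx^2/2)M_1(u).
$$
The second bound holds because the characteristic function of a variable with variance at most $L$ has modulus at least $1-Lx^2/2$. Now $E_k(\varphi\mid X)=g(T_k)$, where
$$
g(t)=\int\frac{M_\varphi(\gamma z+h_k(t),z)}{M_1(\gamma z+h_k(t))}\,\pi_k(z\mid t)\,\nu_k(dz).
$$
Since $|\mathrm{Im}\,h_k(t)|\le C|\mathrm{Im}\,t|$, the function $g$ is holomorphic and bounded by $2L$ on a strip of fixed width. Hence Lemma 1 applies to $E_k(\varphi\mid X)$.

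*Step 2: one pool.* By (C1), the score vectors in a pool can be generated by drawing an i.i.d. list of length $M$ and assigning its entries to the $M$ places by an independent uniform permutation. Let $\mathcal F$ be generated by the lists of all the pools. When indexed by list position, $H_{tl}$ is $\mathcal F$-measurable. In Steps 2 and 3, all moments are conditional on $\mathcal F$.

Fix $t$ and $l$. The matrix $H_{tl}$ is an orthogonal projection of rank at most $2^l$. Let $H$ be this matrix with its diagonal deleted, so that $\|H\|_{\rm op}\le1$ and $\|H\|_F^2\le\min(2^l,M)$. For vectors $x,y,z$ with entries in $[-1,1]$,
$$
\Big|\sum_{i,i',i''\text{ distinct}}H_{ii'}H_{ii''}x_iy_{i'}z_{i''}\Big|\le\|Hy\|\|Hz\|+\|H\|_F^2\le2M. \tag{11}
$$

Let $\mathbf a_{kt}$ and $\mathbf a'_{kt}$ contain the values of $E_k(\varphi_t\mid X)$ and $E_k(\chi_t\mid X)$ at all $M$ entries of the list. The statistic $U_{ktl}$ averages the terms $W=(M-1)H_{ii'}\varphi_t(O_i)\chi_t(O_{i'})$ over ordered pairs of places. Each term has mean
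$$
\mu_{ktl}=\mathbf a_{kt}^\top H\mathbf a'_{kt}/M\in[-1,1].
$$
For two terms $W$ and $W'$ there are three cases.

* If they share both places, then $|EWW'|\le\|H\|_F^2\le2^l$.
* If they share one place, then $EWW'$ is $(M-1)/\{M(M-2)\}$ times a sum of type (11). Hence $|EWW'|\le C$.
* If they share no place, then $EWW'$ is $(M-1)/\{M(M-2)(M-3)\}$ times a sum over four distinct indices. The unrestricted sum equals $M^2\,EW\,EW'$. The excluded terms form four sums of type (11) and two sums bounded by $\|H\|_F^2$. Hence $|\mathrm{Cov}(W,W')|\le C/M$, whether or not the populations agree.

Counting pairs of each kind yields
$$
\mathrm{Var}\,U_{ktl}\le C\Big(\frac1n+\frac{2^l}{n^2}\Big),\qquad|\mathrm{Cov}(U_{ktl},U_{k'tl})|\le\frac CN\quad(k\ne k').
$$

*Step 3: variance.* Fix levels with $\sum_tl_t\le J$ and put $V_k=\prod_tU_{ktl_t}$. The pools are conditionally independent and the means are bounded by one. Therefore $|\mathrm{Cov}(V_k,V_{k'})|\le C/N$ for $k\ne k'$, and
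$$
\mathrm{Var}\,V_k\le\prod_t(1+\mathrm{Var}\,U_{ktl_t})-1\le C\Big(\frac1n+\frac D{n^2}\Big).
$$
Thus $m^{-1}\sum_k\omega_k(V_k-EV_k)$ has mean squared norm at most $C\{1/N+D/(mn^2)\}$. There are at most $(J+1)^\kappa=N^{o(1)}$ choices of levels. This bounds the stochastic error and also proves the bound on $E\hat R_k(F)^2$.

*Step 4: bias.* Put $\rho_{ktl}=\mathbf a_{kt}^\top H_{tl}\mathbf a'_{kt}/M\in[-1,1]$. Then $|\rho_{ktl}-\mu_{ktl}|\le2^l/M$. Replacing each $\mu_{ktl}$ by $\rho_{ktl}$ in $E\{\hat R_k(F)\mid\mathcal F\}$ therefore costs $N^{o(1)}D/N$.

The projection $H_{tl}$ annihilates the regressors $e_j$ with $j<2^l$. Subtracting the approximant from Lemma 1 gives $E\|H_{tl}\mathbf a_{kt}\|^2/M\le C2^{-2s'l}$, and likewise for $\mathbf a'_{kt}$. Hence
$$
E|\rho_{ktl}|\le C2^{-2s'l}.
$$
The same lemma shows that $\|(\mathrm{Id}-\Pi_{tl})\mathbf a_{kt}\|$ decreases to zero almost surely as $l\to\infty$. Consequently $\sum_{l\ge0}\rho_{ktl}=\mathbf a_{kt}^\top\mathbf a'_{kt}/M$. By independence of the pools,
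$$
E\Big|\sum_{l_1+\dots+l_\kappa\le J}\prod_t\rho_{ktl_t}-\prod_t\frac{\mathbf a_{kt}^\top\mathbf a'_{kt}}M\Big|\le C(J+1)^\kappa D^{-2s'}.
$$
Each factor of the last product is an average of $M$ bounded i.i.d. variables, and the product of their means is $R_k(F)$. That product is therefore within $CN^{-1/2}$ of $R_k(F)$ in $L^1$. Since $s'<s$ is arbitrary and $D\le N$, the proposition follows. ∎

### S.3 Proof of Theorem 1

With the choice (5), every term in the bound of Proposition 1 is $O(\delta_{m,n})$. In particular, $D/N\le CN^{-1/2}$ because $s>1/2$. Note also that $\delta_{m,n}\le2N^{-1/3}$.

*Step 1: regularity.* By convexity and (C4), $\Lambda_k(u)\ge-L-L|u|$. Hence, for real $u$,
$$
|f_k(y\mid u)|\le Ce^{C|u|} \tag{12}
$$
on a fixed complex neighborhood of $I$. For bounded $u$, $f_k(y\mid u)$ is bounded below on $I$. The variables $\eta_k$ are uniformly sub-Gaussian. It follows that
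$$
\bar p(y)=\frac{d\bar P}{dG}(y)=\frac1m\sum_kE_kf_k(y\mid\gamma Z+\eta_k)
$$
is holomorphic and bounded near $I$, and at least $c$ on $I$. Its modulus is then bounded below on a smaller fixed neighborhood.

Draw $k$ uniformly, and draw the curves and the $Z_t,Z'_t$ as in Section 2.3. Let $\eta_{kt}$ be the value of $\eta_k$ at the $t$th curve. Then
$$
\lambda_w(\mathbf y)=E\{w\,\Phi(\mathbf y)\},\qquad
\Phi=\prod_t\frac{f_k(y_t\mid\gamma Z_t+\eta_{kt})\,f_k(y'_t\mid\gamma Z'_t+\eta_{kt})}{\bar p(y_t)\,\bar p(y'_t)}.
$$
Thus each $\lambda_w$ is holomorphic and bounded on a fixed neighborhood of $I^{2\kappa}$, and $\lambda_1\ge c$ on $I^{2\kappa}$. No smoothness of $G$ is involved.

*Step 2: estimation of $\lambda_w$.* Write (6) in the orthonormal tensor Legendre basis of $\mathcal P$, which has $N^{o(1)}$ elements. Since $\bar P(dy)\ge c\,dy$ on $I$, the Gram matrix $\Gamma$ under $\bar P^{\otimes2\kappa}$ has least eigenvalue at least $c$. Its empirical version satisfies $E\|\hat\Gamma-\Gamma\|\le N^{-1/2+o(1)}$.

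For a basis element $F$, the function $wF$ is a sum of at most four products whose factors are bounded by $N^{o(1)}$. By Proposition 1, the right side of (6) has expected error at most $N^{o(1)}\delta_{m,n}$. By Bernstein's theorem, some $\lambda_w^*\in\mathcal P$ is within $C/N$ of $\lambda_w$ in $C^1$. Subtracting $\lambda_w^*$ in (6) and inverting $\hat\Gamma$ gives
$$
\|\hat\lambda_w-\lambda_w\|_{C^1(I^{2\kappa})}\lessapprox\delta_{m,n}. \tag{13}
$$

*Step 3: identification.* Since $a=-\log\bar p$,
$$
\Big(\frac\partial{\partial y_t}-\frac\partial{\partial y'_t}\Big)\log\Phi=\gamma\Delta_t+\sum_u\theta_{ku}[q'_u]_t+[a']_t .
$$
The variable $\eta_{kt}$ has cancelled. Also $v^\top[q'_u]=0$, since it is a determinant with a repeated column. Hence $\mathcal V\Phi=(\gamma v^\top\Delta+v^\top[a'])\Phi$. Taking expectations against $1$ and $\Delta_t$, which (12) permits, proves (7).

No nontrivial combination of the $q'_u$ is constant, so the vectors $q'(y)-q'(y')$ span $\mathbb R^r$. A point $\mathbf y^\circ$ with $v_1\ne0$ therefore exists.

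At this point, $\Sigma$ is the covariance matrix of $\Delta$ under the law reweighted by $\Phi/\lambda_1$. Choose $C$ so that $\Omega=\{\max_t|\eta_{kt}|\le C\}$ has probability at least $1-1/(2L)$. On $\Omega$ the weight is at least $c$. Conditioning on $k$ and the curves and using (C3),
$$
v^\top\Sigma v\ge c\inf_xE\{(v^\top\Delta-x)^21_\Omega\}\ge c\,v_1^2\,E\{\mathrm{Var}(Z_1\mid k,X_1)1_\Omega\}\ge\frac{c\,v_1^2}{2L}.
$$
Together with (7) and (13), this gives $|\hat\gamma-\gamma|\lessapprox\delta_{m,n}$.

*Step 4: the baseline.* It follows that $\sup_I|\hat\psi-\psi|\lessapprox\delta_{m,n}$, where $\psi(y)=(v^\top[a'])(\mathbf y(y))/v_1(\mathbf y^\circ)$. Expanding the determinant along its first row gives $\psi=a'+t^\top\bar q'$ for a bounded constant vector $t$. Hence the probability measure $G^*\propto\exp(\int\psi)1_I\bar P$ is a bounded tilt of $1_IG$.

Let $\hat G^*$ be its version based on $\hat\psi$ and $\hat P$. Symmetrization for independent observations gives $E\|\hat P-\bar P\|_\infty\le CN^{-1/2}$. Integration by parts then gives $\|\hat G^*-G^*\|_\infty\lessapprox\delta_{m,n}$.

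Let $\bar u$ be the uniform mean of $\bar q$ on $I$. The standardizing tilt minimizes the convex function $\Psi(t)=\int e^{t^\top(\bar q-\bar u)}dG^*$. We have $\Psi(0)=1$ and $G^*(dy)\ge c\,dy$. By linear independence, $\Psi$ is uniformly coercive and its Hessian is bounded below on bounded sets. Its minimizer is therefore unique and bounded, which shows that $G^\circ$ is well defined.

Replacing $G^*$ by $\hat G^*$ changes $\nabla\Psi$ by $O(\|\hat G^*-G^*\|_\infty)$ on bounded sets. The minimizer and the tilted distribution function change by the same order. ∎

### S.4 Proof of Theorem 2

We use the second-moment method for dense regression alternatives, as in Ingster, Tsybakov and Verzelen (2010). Let the scores and an error $e$ be independent standard normal, let $Z$ be an independent coin toss, and set $\theta_k=0$. For $0<\varepsilon\le1/2$, compare
$$
\mathsf H_0:\ Y=Z+\sqrt{1+\varepsilon}\,e,\qquad \mathsf H_1:\ Y=Z+\langle b_k,\xi\rangle+e .
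$$
Under $\mathsf H_0$, $G=N(0,1+\varepsilon)$ and $\gamma=1/(1+\varepsilon)$. Under $\mathsf H_1$, $G=N(0,1)$ and $\gamma=1$. The effects differ by at least $\varepsilon/2$.

By the implicit function theorem, the standardized tilt $G_\varepsilon^\circ$ of $N(0,1+\varepsilon)$ is smooth in $\varepsilon$. The derivative of its log density at zero is the residual of $y^2/2$ after projection on $\mathrm{span}(1,\bar q)$ in $L^2(G_0^\circ)$. If $y^2$ is outside this span, then $\|G^\circ_\varepsilon-G_0^\circ\|_\infty\ge c\varepsilon$ for small $\varepsilon$.

It now suffices to make the two data laws differ by at most $1/2$ in total variation, since every test then errs with probability at least $1/4$ under some model. With $b_k=0$ and $\varepsilon=c_0N^{-1/2}$, the Kullback–Leibler divergence is $O(c_0^2)$. This gives the first term of (2).

For the second term, let $d=\lceil(mn^2)^{1/(4s+1)}\rceil$ and $\varepsilon=c_0(2d)^{-2s}$. Independently across populations, give $b_k$ independent symmetric entries $\pm\sqrt{\varepsilon/d}$ on $d<j\le2d$, and zeros elsewhere. Then $\sum_jj^{2s}b_{kj}^2\le c_0$.

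The variables $\langle b,\xi\rangle/\sqrt\varepsilon$ and $(Y-Z)/\sqrt{1+\varepsilon}$ are standard normal under both hypotheses. They are independent under $\mathsf H_0$ and have squared correlation $\varepsilon/(1+\varepsilon)$ under $\mathsf H_1$. By Mehler's formula, the one-observation likelihood ratios satisfy
$$
E_0(\mathcal L_b\mathcal L_{b'})=\sum_{a\ge0}x^a=\frac1{1-x}\le e^{x+x^2},\qquad x=\frac{\langle b,b'\rangle}{1+\varepsilon}.
$$
For independent $b$ and $b'$, the variable $x$ is sub-Gaussian with variance proxy $\sigma^2=\varepsilon^2/d$, and $mn^2\sigma^2\le c_0^2$. For small $c_0$, the Cauchy–Schwarz inequality gives
$$
Ee^{nx+nx^2}\le e^{n^2\sigma^2}(1-4n\sigma^2)^{-1/4}\le e^{3n^2\sigma^2}.
$$
Multiplying over populations, the $\chi^2$ divergence of the mixture from $\mathsf H_0$ is at most $e^{3c_0^2}-1$. A small $c_0$ completes the proof. ∎

### S.5 Proof of Theorem 3

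Since $G$ is supported on $I$, we may take $G=G^\circ$. This shifts $\alpha_k$ and $\theta_k$ by bounded amounts and leaves $b_k$ unchanged.

*Step 1: the function $\tau$.* The Legendre Gram matrix under $G$ is bounded below, so $\sup_I|\tau|\le N^{o(1)}$. By (12) and Bernstein's theorem, $f_k(\cdot\mid u)$ is within $Ce^{C|u|-cK}$ of a polynomial of degree $K$ in $C^1(I)$. Hence (8) gives
$$
E_k\{\tau(Y)\mid X\}=\eta_k+\theta_k^\top E_k\{q'(Y)\mid X\}+O(N^{-1}e^{C|\eta_k|}).
$$
By Bessel's inequality, the following holds in $\ell^2$:
$$
b_k=E_k\{\xi\tau(Y)\}-\sum_u\theta_{ku}E_k\{\xi q_u'(Y)\}+O(N^{-1}). \tag{14}
$$

*Step 2: the functions $\Theta_u$.* Write $A=A_N$. Up to sign, the Jacobian determinant of $S$ is $\det([q'_1],\dots,[q'_r])$, which is nonzero at some interior point of $I^{2r}$. The law of $S$ under $G^{\otimes2r}$ therefore dominates a multiple of Lebesgue measure on a fixed cube.

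The coefficients of a polynomial of degree $A$ are at most $C^A$ times its $L^2$ norm on that cube. Thus the monomial Gram matrix in (8) has inverse of norm at most $C^A=N^{o(1)}$. After expanding the powers of $S$, $\Theta_u$ is a combination of products of functions bounded by one, with total absolute coefficient $N^{o(1)}$.

Given the curves, $r$ replicate pairs have density proportional to $e^{\vartheta^\top S}$ with respect to $G^{\otimes 2r}$, where $\vartheta=(\eta_{k1},\dots,\eta_{kr},\theta_k^\top)^\top$. Apply (8) to the Taylor polynomial of this exponential. Since $\vartheta$ is sub-Gaussian,
$$
|R_k(\Theta_u)-\theta_{ku}|\le\frac{C^A\,E\{|\vartheta|^{A+1}e^{C|\vartheta|}\}}{A!}\le(C/\sqrt A)^A=O(N^{-1}). \tag{15}
$$

*Step 3: the estimator with known $\tau$ and $\Theta_u$.* Put $D_*=2^{J_*}$ and fix $l\le J_*$. The first average in (9) has mean squared fluctuation at most $N^{o(1)}2^l/N$.

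The $\hat\omega_{kul}$ are independent across $k$ and independent of the first $r$ pools. The second bound in Proposition 1, with $D=D_*/2^l$, gives
$$
E\Big\|\frac1m\sum_k(\hat\omega_{kul}-E\hat\omega_{kul})\hat R_k(\Theta_u)\Big\|^2\le N^{o(1)}\frac{2^lD}N=N^{o(1)}\frac{D_*}N .
$$

The conditional mean of $q'_u(Y)$ is a Lipschitz function of $\eta_k$, since its derivative is a covariance of bounded variables. Removing block $B_l$ from $\eta_k$ changes this function by at most $C2^{-ls}$ in $L^2$ and makes it independent of $\xi_{B_l}$. By Bessel's inequality, $\|E\hat\omega_{kul}\|\le C2^{-ls}$. The first bound in Proposition 1 and (15) now give
$$
E\Big\|\frac1m\sum_kE\hat\omega_{kul}\,\{\hat R_k(\Theta_u)-\theta_{ku}\}\Big\|\le N^{o(1)}\big(D_*^{-s}+\sqrt{D_*/N}\big).
$$
Sum over the $O(\log N)$ blocks, use (14), and add the truncation error $LD_*^{-s}$. The expected error is at most $N^{-s/(2s+1)+o(1)}$.

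*Step 4: estimation of $\tau$ and $\Theta_u$.* By Theorem 1 and integration by parts in each variable, replacing $G$ by $\hat G$ perturbs the linear systems (8) by $\lessapprox\delta_{m,n}$. Their inverses have norm $N^{o(1)}$, so the coefficients of $\tau$ and $\Theta_u$ change by $\lessapprox\delta_{m,n}$.

The estimator (9) is linear in these $N^{o(1)}$ coefficients. By Bessel's inequality and the bounds of Step 3, the vector multiplying each coefficient has expected norm $N^{o(1)}$. The additional error is therefore $\lessapprox\delta_{m,n}\le2N^{-s/(2s+1)}$.

*Step 5: optimality.* Fix an admissible baseline and score law, and let all populations share one vector $b$. By (C4), the Kullback–Leibler divergence between the data laws for $b$ and $b'$ is at most $NL\|b-b'\|^2/2$. Take vectors with entries in $\{0,c_0D_*^{-s-1/2}\}$ on the first $D_*$ coordinates. The Varshamov–Gilbert lemma supplies $e^{cD_*}$ of them at mutual distance at least $cc_0D_*^{-s}$. Their divergences are at most $Cc_0^2D_*$. For small $c_0$, Fano's inequality gives a lower bound of order $N^{-s/(2s+1)}$. ∎

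### S.6 Proof of Corollary 1

Let $\phi_j$ be the orthonormal Legendre polynomial of degree $j-1$ on $[0,1]$, and take $\xi_j=\int\phi_j\,dX$. These scores are independent standard normal. With $B(t)=\int_t^1\beta$, we have $\langle X,\beta\rangle=\int B\,dX=\sum_jb_j\xi_j$, where $b_j=\int B\phi_j$.

The operator $\mathcal DB=-\{t(1-t)B'\}'$ has eigenfunctions $\phi_j$ and eigenvalues $j(j-1)$. Hence
$$
\sum_j\{j(j-1)\}^3b_j^2\le\int t(1-t)\{(\mathcal DB)'\}^2\le C(\|\beta\|_{L^2}+\|\beta''\|_{L^2})^2 .
$$
Also $|b_1|\le\|\beta\|_{L^2}$, so Theorem 1 applies with $s=3$.

For the lower bound, use the Karhunen–Loève scores of $X$, with frequencies $w_j=(j-\frac12)\pi$. The vector $b$ then corresponds to $\beta(t)=\sum_jb_jw_j\sqrt2\sin(w_jt)$. Thus $\|\beta\|_{L^2}^2+\|\beta''\|_{L^2}^2\le C\sum_jj^6b_j^2$, and the alternatives in S.4 with $s=3$ are admissible for small $c_0$. ∎

## References

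Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *J. R. Stat. Soc. B* 32.

Anderson, J. A. (1979). Multivariate logistic compounds. *Biometrika* 66.

Angrist, J., Imbens, G. and Krueger, A. (1999). Jackknife instrumental variables estimation. *J. Appl. Econometrics* 14.

Bachmayr, M., Cohen, A., DeVore, R. and Migliorati, G. (2017). Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients. *ESAIM Math. Model. Numer. Anal.* 51.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Dou, W. W., Pollard, D. and Zhou, H. H. (2012). Estimation in functional regression for general exponential families. *Ann. Statist.* 40.

Honoré, B. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica* 68.

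Hu, B., Hu, X. and Cao, J. (2026). A semiparametric functional generalized linear model for multi-population data. arXiv:2610.11208.

Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.* 6.

Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Kong, W., Somani, R., Song, Z., Kakade, S. and Oh, S. (2020). Meta-learning for mixed linear regression. *ICML*.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Liu, L., Mukherjee, R., Newey, W. and Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Luo, X. and Tsai, W. Y. (2012). A proportional likelihood ratio model. *Biometrika* 99.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

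Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148.

Zhang, A. G. and Chen, J. (2023). Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103.
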